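\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vch}{\mathsf{VC}(\cH)}
\newcommand{\lcs}{\mathsf{LCS}}
\newcommand{\st}{\mathsf{st}}

\title{Online Learning under Arbitrary Arrival Orders:\\ A Characterization by Longest Common Subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
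\maketitle

\begin{abstract}
We study online learning when the features are a random sample from an unknown population, but their \emph{order of arrival} is produced by an arbitrary random mechanism. An adversary who sees the whole sequence in advance may withhold any of the features and chooses all the labels. We determine which families of mechanisms admit sublinear regret for every class of finite VC-dimension. They are exactly those for which two independent orderings of the same $T$ sampled items have a \emph{longest common subsequence} of expected length $o(T)$. In that case the predictor needs no knowledge of the family. In every other case, only classes of finite Littlestone dimension are learnable. The criterion covers orders under which two hypotheses can agree on the entire past and disagree on the entire future. For \emph{$\lambda$-spread} orders we also prove a regret bound $O(\sqrt{\lambda T\cdot\vch}\log^{3/2}T)$, tight up to the logarithmic factor. This extends the optimal rate of smoothed online learning to adversaries with unlimited lookahead, who may in addition rearrange the data within any proper permutation class.
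\end{abstract}

\section{Introduction}
\label{sec:intro}
We ask what kind of randomness in the order of the data makes online learning possible. Consider the following game. Nature draws a feature sequence $x^n=(x_1,\ldots,x_n)$ over $\cX$, of length $n\le T$, from a distribution $\pmb\nu$ in a class $\mathsf P$. In round $t$, the predictor sees $x_t$, outputs $\Phi(x^t,y^{t-1})\in[0,1]$, and then receives the label $y_t\in\{0,1\}$. For $\cH\subset\{0,1\}^{\cX}$, the \emph{expected worst case regret} \citep{whgs,wgs} is
\begin{equation}
\label{eq:regret}
\tilde r_T(\cH,\mathsf P)=\inf_{\Phi}\sup_{\pmb\nu\in\mathsf P}\E_{x^n\sim\pmb\nu}\sup_{y^n}\left[\sum_{t=1}^n\ell(\Phi(x^t,y^{t-1}),y_t)-\inf_{h\in\cH}\sum_{t=1}^n\ell(h(x_t),y_t)\right].
\end{equation}
We call $\cH$ \emph{learnable} if this quantity is $o(T)$ under the absolute loss.

For $i.i.d.$ features, the learnable classes are those of finite VC-dimension \citep{lm}. For adversarial features, they are those of finite Littlestone dimension \citep{lit,bps}, which excludes even threshold functions. \citet{wgs} proposed to study the territory in between through the complexity of the \emph{process}, and asked which restrictions on an unknown process make all VC classes learnable. Their results, and those that followed \citep{brs,bla,bsr}, restrict the conditional law of each feature given its past. Such restrictions ensure that, most of the time, the past resembles the near future.

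We show that no such resemblance is needed, and we identify what is. We keep the usual statistical assumption on \emph{which} data are collected, and assume nothing about the mechanism that \emph{orders} them.

\paragraph{Scheduled processes:}
A \emph{schedule} is a probability distribution over the linear orders of a finite set, called its population. Let $\Pi$ be any family of schedules whose populations have unbounded size. The class $\mathsf P_\Pi$ consists of the processes generated as follows.
\begin{enumerate}
\item Nature picks a schedule in $\Pi$ with at least $T$ items and assigns an arbitrary feature to each item.
\item An order $\pi$ is drawn from the schedule. Independently, a uniformly random set $S$ of $T$ items is drawn.
\item Having seen $\pi$ and $S$, Nature presents the features along any subsequence of the restricted order $\pi|_S$.
\end{enumerate}
The predictor sees features and labels only. Step 3 models selection, the operation that turns $i.i.d.$ samples into smooth processes. Write $\lcs$ for the length of a longest common subsequence, and define
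\begin{equation}
\label{eq:Lambda}
\Lambda_T(\Pi)=\sup\ \E\,\lcs(\pi|_S,\pi'|_S),
\end{equation}
where $\pi,\pi'$ are independent draws from the same schedule, and the supremum is over the schedules in $\Pi$ with at least $T$ items. A fixed order gives $\Lambda_T=T$, and a uniformly random order gives $\Lambda_T=\Theta(\sqrt T)$.

\subsection{Results and Techniques}

\paragraph{Arbitrary schedules:}
Our main result is that $\Lambda_T$ decides learnability.

\begin{theorem}[Theorem~\ref{thm:dichotomy}]
\label{thm:intro1}
If $\Lambda_T(\Pi)=o(T)$, then $\cH$ is learnable under $\mathsf P_\Pi$ if and only if it has finite VC-dimension, and the predictor does not depend on $\Pi$. Otherwise, $\cH$ is learnable under $\mathsf P_\Pi$ if and only if it has finite Littlestone dimension.
\end{theorem}

In particular, whenever thresholds are learnable, so is every VC class. For an illustration, place the items on a square grid in any way and read them along a random direction. This order is determined by one random number, and a line always separates its past from its future. Yet it makes every VC class learnable.

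The difficulty lies in the upper bound, where uniform convergence between past and future is unavailable. Our predictor uses only the fact that some label pattern is missing on any $d+1$ features, where $d=\vch$. We show that if it errs on a constant fraction of rounds under orders with small common subsequences, then pieces of $d+1$ \emph{different} orders can be combined to produce a missing pattern.

\paragraph{Spread processes:}
Theorem~\ref{thm:intro1} gives no rate. We obtain a nearly optimal one when any $m$ given items arrive in a given order with probability at most $\lambda^m/m!$. We denote this class of processes by $\mathsf{Spr}^\lambda$.

\begin{theorem}[Theorem~\ref{thm:spread}]
For convex bounded losses, $\tilde r_T(\cH,\mathsf{Spr}^\lambda)\le O(\sqrt{\lambda T\cdot\vch}\log^{3/2}T)$. For integers $\lambda,d\ge1$ with $\lambda d\le T$, some class of VC-dimension $d$ has regret $\Omega(\sqrt{\lambda dT})$ under the absolute loss.
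\end{theorem}

The case $\lambda=1$ contains every subsequence of an $i.i.d.$ sample, even one selected with full knowledge of the future. The rate $\tilde O(\sqrt{dT/\sigma})$ of \citet{bla} for $\sigma$-smooth processes follows by selecting without lookahead.

\paragraph{Summary of main contributions.}
We give a necessary and sufficient condition on a family of arrival orders for all VC classes to be learnable, together with one prediction rule that works whenever the condition holds. The positive result extends to partial and real valued classes. For spread orders we determine the minimax regret up to logarithmic factors. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\caption{Summary of Results (absolute loss)}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline
Processes & Learnable classes & Worst regret for VC-dimension $d$\\
\hline
$\mathsf{Spr}^\lambda$ & finite VC-dimension & $\tilde\Theta(\sqrt{\lambda dT})$\\
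$\mathsf P_\Pi$ with $\Lambda_T=o(T)$ & finite VC-dimension & $o(T)$\\
every other $\mathsf P_\Pi$ & finite Littlestone dimension & $\Theta(T)$\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}
Smooth adversaries with a known reference measure were analyzed by \citet{hrs}. For an unknown reference measure, \citet{wgs} treated thresholds and left general VC classes open. \citet{brs} handled well-specified labels, \citet{bla} settled the agnostic case, and \citet{vbrs} gave an oracle-efficient algorithm. \citet{ws} obtained tight covers for exchangeable features. The characterizations closest to ours are those of \citet{bk} and \citet{bsr}. There, each conditional marginal is chosen from a fixed set of distributions, and the latter paper shows that thresholds decide the learnability of all VC classes. A schedule instead constrains the joint law of the sequence, and its conditional marginals may be point masses. The goal of a single rule that learns whenever learning is possible is due to \citet{han}.

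\citet{ber} showed that VC classes are learnable in uniformly random order. Non-uniform orders were studied for secretary problems by \citet{kkn}, whose sufficient conditions ask that small sets of items be ordered nearly as under the uniform law. \citet{ls} showed that a random preview of an adversarial sequence also suffices for VC classes. Their model has no withholding; see Remark~\ref{rem:limits}.

Several of our tools are borrowed. The multiplicative update is that of \citet{cms}, and the passage from mistakes to regret is that of \citet{bps}. We use ultraproducts in the manner of \citet{es}, and the last step of the main proof adapts the hybrid argument of \citet{yao}. The proof of Theorem~\ref{thm:spread} combines a counting argument with data-dependent epochs \citep{wgs} and aggregation across scales \citep{gg,bla,ls}. The term ``spread'' follows \citet{tal}.

\section{Preliminaries}
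Unless stated otherwise, $\ell$ takes values in $[0,1]$ and is convex in its first argument, $d\ge1$ and $T\ge2$. Our upper bounds hold in a setting more general than $\mathsf P_\Pi$. A \emph{run} is a sequence of distinct elements of $[T]$. A \emph{pooled process} is given by a random pair $(v,P)$, where $v:[T]\to\cX$ is a pool of features and $P$ is a distribution over runs. Nature draws $\rho\sim P$ and presents $v(\rho_1),v(\rho_2),\ldots$. Every process has such a representation: for instance, condition on its unordered features.

\begin{definition}
Let $\gamma:\mathbb N\to[0,1]$ satisfy $\gamma(m)\to0$, and let $\lambda\ge1$.
\begin{enumerate}
\item A pooled process is \emph{$\gamma$-disordered} if $\E\,\lcs(\rho|_U,\rho'|_U)\le\gamma(m)m$ for all $m\le T$. Here $\rho,\rho'$ are drawn independently from $P$ given $(v,P)$, and $U$ is an independent uniform $m$-subset of $[T]$.
\item It is \emph{$\lambda$-spread} if, almost surely, $P(u\text{ is a subsequence of }\rho)\le\lambda^m/m!$ for every $m$ and every run $u$ of length $m$.
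\end{enumerate}
We denote the two classes by $\mathsf D^\gamma$ and $\mathsf{Spr}^\lambda$.
\end{definition}

Both properties survive when $\rho$ is replaced by a subsequence, however it is chosen.

\begin{example}[Selection and smooth processes]
\label{ex:select}
Let $V_1,\ldots,V_T$ be exchangeable. Take an independent uniform permutation $\tau$ and set $v(\tau(t))=V_t$. Given $v$, the run $\tau$ is uniform. Hence any subsequence of $V^T$ is $1$-spread. This covers the adversary $K$-selection processes of \citet{wgs}, even with lookahead.

A $\sigma$-smooth process of length $n$ is one whose conditional marginals have density at most $1/\sigma$ with respect to a fixed distribution. Rejection sampling produces it from an $i.i.d.$ stream, accepting each term with conditional probability $\sigma$. By the Chernoff bound, it is a subsequence of the first $\lceil2n/\sigma\rceil$ terms with probability at least $1-e^{-n/4}$.
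\end{example}

\begin{example}[Merging and rearranging]
\label{ex:merge}
Any merge of $K$ independent exchangeable streams, with fixed lengths summing to $T$, is $K$-spread. Indeed, a run with $m_j$ items from stream $j$ occurs with probability at most $\prod_j1/m_j!\le K^m/m!$.

A \emph{proper permutation class} is a set of permutations that is closed under taking patterns and omits at least one permutation. By the theorem of \citet{mt}, it has at most $c^m$ members of each length $m$, for some constant $c$. Suppose Nature rearranges a $\lambda$-spread run by any member of the class. Each order of $m$ items then has at most $c^m$ possible preimages, so the result is $c\lambda$-spread.
\end{example}

\begin{example}[Sweeps and digit flips]
\label{ex:sweep}
A \emph{sweep} orders the grid $[2^l]^2$ by projection on a direction drawn uniformly from a fixed arc, however short. A \emph{digit flip} orders the strings $u\in\{0,1\}^l$ by the binary value of $u\oplus s$, for a uniform $s$. As $l$ varies, neither family is spread with a constant $\lambda$, since each schedule uses only polynomially many orders. Both have $\Lambda_T=o(T)$; see Appendix~\ref{app:examples}.
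\end{example}

\begin{proposition}
\label{prop:basic}
The ratio $\Lambda_T(\Pi)/T$ is nonincreasing in $T$. If it tends to $0$, then $\mathsf P_\Pi\subset\mathsf D^\gamma$ for $\gamma(m)=\Lambda_m(\Pi)/m$.
\end{proposition}
\begin{proof}
A uniform $m$-subset of $S$ is a uniform $m$-subset of the population, and it retains an expected fraction $m/T$ of any common subsequence. This gives the first claim. For the second, take $S$ as the pool and let $P$ be the conditional law of the presented run given $S$.
\end{proof}

\paragraph{Remark on notations:}
An example is a pair $z=(x,y)$. For a tuple $\z$, we write $\z_{-i}$ for the tuple without its $i$th entry. A \emph{partial} class \citep{ahhm} consists of functions that may be undefined at some points. A labeled sequence is \emph{realizable} if some member of the class is defined and correct on all of it, and shattering is defined accordingly. Logarithms are natural. We assume the usual measurability of the events and choices that involve $\cH$. This is automatic for $\mathsf P_\Pi$, where all distributions have finite support.

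\section{Main results}
Section~\ref{sec:disorder} proves that disordered processes are learnable. Section~\ref{sec:dichotomy} derives the characterization, and Section~\ref{sec:spread} gives the rates for spread processes.

\subsection{The class $\mathsf D^\gamma$ with finite VC class}
\label{sec:disorder}
The analyses of \citet{wgs} and \citet{bla} show that hypotheses which agree on the past rarely disagree in the near future. For disordered processes this can fail completely.

\begin{example}[Failure of the epoch approach]
Take a sweep in which each grid point is its own feature, and let $\cH$ be the class of halfplanes. At every time, one halfplane labels all features $0$, while another labels the past $0$ and the future $1$. Thus the \emph{agreed-mismatch number} of \citet{wgs} equals the length of the epoch, for every choice of epochs.
\end{example}

\subsubsection{The missing-pattern algorithm}
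Let $\cH$ be a possibly partial class with $\vch\le d$, and put $k=d+1$. For each $x^k\in\cX^k$, fix a pattern $\psi(x^k)\in\{0,1\}^k$ that is not realizable on $x^k$. For $\z=((x_1,y_1),\ldots,(x_k,y_k))$, define
\[
G_i(\z)=\prod_{j>i}1\{y_j=\psi_j(x^k)\}\quad(0\le i\le k),\qquad a_i(\z)=G_i(\z)-2G_{i-1}(\z)\quad(1\le i\le k).
\]
Then $G_k\equiv1$, and $G_0$ vanishes on realizable tuples. Moreover, $a_i\in\{-1,0,1\}$, and flipping $y_i$ changes its sign.

An \emph{expert} is a pair $e=(i,\z_{-i})$. Its \emph{gain} $a_e(z)$ on an example $z$ is $a_i(\z)$ with $z$ inserted at position $i$. In words, the expert abstains unless the labels after position $i$ match the missing pattern. If they do, it bets that the new label will not match.

\begin{algorithm}[h]
\caption{Missing-pattern algorithm}
\label{alg}
\textbf{Input:} the map $\psi$ and the horizon $T$. Set $w=\lceil\sqrt T\rceil$ and $\theta=1/(2\sqrt w)$.
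\begin{enumerate}
\item Start an epoch. Give weight $W_e=1$ to every expert $e=(i,\z_{-i})$ whose $d$ entries are taken, with repetition allowed, from the examples misclassified so far.
\item On feature $x$, predict $1$ if $\sum_eW_e\,a_e(x,1)>0$, and predict $0$ otherwise.
\item Receive $y$. If the prediction was wrong, multiply each $W_e$ by $1+\theta a_e(x,y)$.
\item If the current epoch has $w$ mistakes, go to step 1. Otherwise go to step 2.
\end{enumerate}
\end{algorithm}

The state of the algorithm changes only on mistakes. On those mistakes, no expert built from the past does noticeably better than guessing.

\begin{lemma}
\label{lem:balance}
Let $z_1,\ldots,z_n$, with $n\le T$, be the successive mistakes of Algorithm~\ref{alg}. For $s<s'\le n$ and any expert $e$ with entries among $z_1,\ldots,z_s$,
\[
\sum_{s<t\le s'}a_e(z_t)\le O(dT^{3/4}\log T).
\]
\end{lemma}
\begin{proof}
On a mistake $z$ we have $\sum_eW_ea_e(z)\le0$. So within an epoch the total weight never exceeds $N=kT^d$. Since $\log(1+b)\ge b-b^2$ for $|b|\le1/2$, each expert of the epoch gains at most $\theta^{-1}\log N+\theta w$ on every prefix of the epoch. The epoch containing $z_{s+1}$ contributes at most $w$ to the sum. There are at most $w$ later epochs, and $e$ is an expert in each of them.
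\end{proof}

Let $M$ be the largest number of mistakes that Algorithm~\ref{alg} makes on any realizable labeling of any subsequence of the presented features.

\begin{theorem}
\label{thm:mistakes}
For every $d$, $\gamma$ and $\epsilon\in(0,1)$ there is a $T_0$ with the following property. For all $T\ge T_0$, all possibly partial classes of VC-dimension at most $d$, and all processes in $\mathsf D^\gamma$, we have $\Pr[M\ge\epsilon T]\le\epsilon$.
\end{theorem}
\begin{proof}[Sketch of Proof]
The full proof is in Appendix~\ref{app:main}. A counterexample gives a random list of mistakes that occupies a constant fraction of a fixed pool. By Lemma~\ref{lem:balance}, if $z_i$ ranges over a window of this list and $\z_{-i}$ lies in the past of the window, then the average of $G_{i-1}$ is at least about half that of $G_i$. Applying this for $i=k,\ldots,1$ would lead from $G_k\equiv1$ to a realizable tuple with $G_0=1$, which is impossible.

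Each coordinate must be the newest in its turn, so the $k$ windows have to come from different lists. In a limit space we find one list that is approximated arbitrarily well by others, none of which shares a common subsequence of positive density with it. Comparing two such lists, we find a window of the first that lies almost entirely in the past of a window of the second, while a small but definite part of the second window lies in the past of the first (Lemma~\ref{lem:cross}). Repeating this $k$ times, in nested windows and with ever closer approximations, gives the required configuration.
\end{proof}

\begin{corollary}
\label{cor:regret}
If $\vch<\infty$, there is a predictor, independent of $\gamma$, whose expected worst case regret is $o(T)$ on every class $\mathsf D^\gamma$. Moreover, $\tilde r_T(\mathcal F,\mathsf D^\gamma)=o(T)$ for every $\mathcal F\subset[0,1]^{\cX}$ with finite fat-shattering dimension at all scales, provided the loss is also $1$-Lipschitz.
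\end{corollary}
\begin{proof}
For $F\subset[T]$, define a function $g_F$ of the feature prefix as follows. Simulate Algorithm~\ref{alg}, feeding it its own prediction as the label in rounds outside $F$ and the opposite label in rounds in $F$. Output the label that was fed. Each $h\in\cH$ coincides along the sequence with some $g_F$ with $|F|\le M$.

Exponential weights over $N$ experts has regret at most $\sqrt{(T/2)\log N}$ \citep[Theorem 2.2]{cl}. Run it on $\{g_F:|F|\le b\}$ for each $b=0,\ldots,T$, and once more on the resulting $T+1$ predictors. For all labels, the regret is at most
\[
\sqrt{(T/2)M\log(eT/M)}+\sqrt{(T/2)\log(T+1)},
\]
where the first term is $0$ if $M=0$. By Theorem~\ref{thm:mistakes}, the expectation is $o(T)$ uniformly over $\mathsf D^\gamma$.

For $\mathcal F$, fix an integer $q$. For $0\le j<q$, let $f_j(x)$ be $0$ if $f(x)\le j/q$, be $1$ if $f(x)\ge(j+1)/q$, and be undefined otherwise. Each partial class $\{f_j:f\in\mathcal F\}$ has finite VC-dimension. So with probability $1-o(1)$, every $f_j$ is matched wherever it is defined by a function $g_F$ of that class with $|F|=o(T)$. The average of the $q$ matching functions is within $1/q$ of $f$. There are $e^{o(T)}$ such averages, so exponential weights has expected regret at most $T/q+o(T)$. Since $q$ is arbitrary, the claim follows.
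\end{proof}

\subsection{The characterization for $\mathsf P_\Pi$}
\label{sec:dichotomy}

\begin{theorem}
\label{thm:dichotomy}
Let $\Pi$ be any family of schedules with populations of unbounded size, and let $\ell$ be the absolute loss.
\begin{enumerate}
\item If $\Lambda_T(\Pi)=o(T)$, then $\tilde r_T(\cH,\mathsf P_\Pi)=o(T)$ if and only if $\vch<\infty$. The predictor does not depend on $\Pi$.
\item Otherwise, $\tilde r_T(\cH,\mathsf P_\Pi)=o(T)$ if and only if $\cH$ has finite Littlestone dimension.
\end{enumerate}
In both cases, $\tilde r_T(\cH,\mathsf P_\Pi)\ge\Lambda_T(\Pi)/2$ whenever $\cH$ has infinite Littlestone dimension.
\end{theorem}
\begin{proof}
We first prove the last claim. Fix a schedule on $N\ge T$ items and a binary tree of depth $N$ shattered by $\cH$. Draw $\pi'$ from the schedule and, independently, a uniform path $\xi\in\{0,1\}^N$. Give the $j$th item of $\pi'$ the feature at node $\xi_1\cdots\xi_{j-1}$ and the label $\xi_j$. Some $h\in\cH$ has zero loss on these examples. After $\pi$ and $S$ are drawn, Nature presents a longest common subsequence of $\pi|_S$ and $\pi'|_S$, chosen without looking at $\xi$. For each $(\pi',\xi)$, this is a process in $\mathsf P_\Pi$.

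The presented items have increasing positions $j$. Hence each label is a fair coin independent of all that the predictor has seen, and costs $1/2$ in expectation. Averaging over $(\pi',\xi)$ and taking the supremum over schedules gives $\Lambda_T(\Pi)/2$.

In case 1, sufficiency follows from Proposition~\ref{prop:basic} and Corollary~\ref{cor:regret}. If $\vch=\infty$, map the population injectively into a shattered set and use uniform labels, which gives regret $T/2$. In case 2, Proposition~\ref{prop:basic} gives $\Lambda_T(\Pi)=\Omega(T)$, so finite Littlestone dimension is necessary. It is sufficient even for adversarial features \citep{bps}.
\end{proof}

\subsection{The class $\mathsf{Spr}^\lambda$ with finite VC class}
\label{sec:spread}

\begin{theorem}
\label{thm:spread}
Let $\cH\subset\{0,1\}^{\cX}$ have $\vch\le d$. There is a predictor, independent of $\lambda$, that achieves
\[
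\tilde r_T(\cH,\mathsf{Spr}^\lambda)\le O\big(\sqrt{\lambda dT}\,\log^{3/2}T\big).
\]
For integers $\lambda,d\ge1$ with $\lambda d\le T$, some class of VC-dimension $d$ has $\tilde r_T(\cH,\mathsf{Spr}^\lambda)\ge\sqrt{\lambda dT/8}$ under the absolute loss.
\end{theorem}
\begin{proof}[Sketch of Proof]
Consider a learner that refits a consistent hypothesis after every $s$ mistakes. The traces of its hypotheses and of the target reveal which mistakes belong to which epoch. A spread order is unlikely to contain a long subsequence that can be sorted from so little information, and this limits the number of refits to $O(\sqrt{\lambda T/s})$. We then aggregate the differences between the learners at scales $s$ and $2s$. Each scale costs $O(\sqrt{\lambda dT\log T})$. See Appendix~\ref{app:spread}.
\end{proof}

Examples~\ref{ex:select} and~\ref{ex:merge} now give the following.

\begin{corollary}
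Draw $T$ features $i.i.d.$ from an unknown distribution. Suppose Nature, knowing all of them, withholds any subset and rearranges the rest by a member of a fixed proper permutation class. Then the regret is $O(\sqrt{dT}\log^{3/2}T)$, with a constant depending only on that permutation class. Also, for $\sigma$-smooth processes of length $n\ge2$ with a fixed unknown reference measure, the regret is $O(\sqrt{dn/\sigma}\log^{3/2}(n/\sigma))$.
\end{corollary}

\begin{remark}
\label{rem:limits}
We note three limits of Theorem~\ref{thm:dichotomy}. First, its upper bound is proved by compactness, and we do not know the best rate in terms of $\gamma$. Second, it uses the sampling step in the definition of $\mathsf P_\Pi$. We do not know whether a pooled process is learnable as soon as $\E\,\lcs(\rho,\rho')=o(T)$, with no condition on small samples. Third, the lower bound uses withholding, and it must. Presenting a random half of the items first and the rest in a fixed order gives a linear $\Lambda_T$, although the first half, when it cannot be withheld, acts as a preview in the sense of \citet{ls}.
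\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:mistakes}}
\label{app:main}
Suppose the theorem fails for some $d,\gamma,\epsilon$. Then for infinitely many $T$ there are a class and a process in $\mathsf D^\gamma$ with $\Pr[M\ge\epsilon T]>\epsilon$. From now on, $T$ ranges over these values.

\subsection{A random list of mistakes}
For $j\ge1$, choose $m_j$ with $\gamma(m_j)\le4^{-j}\epsilon/2$. With probability greater than $\epsilon/2$, the pair $(v,P)$ satisfies $P(M\ge\epsilon T)\ge\epsilon/2$. By Markov's inequality and a union bound, with probability at least $1-\epsilon/2$ it satisfies
\[
\E[\lcs(\rho|_U,\rho'|_U)\mid v,P]\le2^{-j}m_j\qquad\text{for all $j$ with }|U|=m_j\le T.
\]
Fix a pair with both properties.

Let $\Omega_T=[T]\times\{0,1\}$ carry the uniform measure $\mu_T$. We evaluate $G_i$ and $a_i$ on $\Omega_T^k$ by reading $(u,y)$ as the example $(v(u),y)$. Draw a run from $P$ conditioned on $M\ge\epsilon T$, and pick by a fixed rule a realizable labeled subsequence attaining $M$. Let $r=(z_1,\ldots,z_n)\in\Omega_T^n$ list its first $n=\lceil\epsilon T\rceil$ mistakes. Denote by $\cR_T$ the finite probability space of these lists. For an interval $I\subset[0,1)$, the \emph{window} $r_I$ is $\{z_t:(t-1)/n\in I\}$. Thus $\mu_T(r_I)\to\alpha|I|$, where $\alpha=\epsilon/2$.

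For $B$ a power of two and $a\in[B]$, write $[a]_B=[(a-1)/B,a/B)$. These are the \emph{dyadic} intervals. A \emph{staircase} is a subset of $[B]^2$ that is a chain in the coordinatewise order. Put
\[
\st_B(r,r')=\max_{\Gamma\text{ staircase}}\ \sum_{(a,b)\in\Gamma}\mu_T\big(r_{[a]_B}\cap r'_{[b]_B}\big).
\]
We claim that, for independent lists $r,r'$,
\begin{equation}
\label{eq:stair}
\E\,\st_B(r,r')\le(2/\epsilon)^2\,2^{-j}\qquad\text{whenever }B\ge4m_j\text{ and }T\ge m_j.
\end{equation}
Let $m=m_j$. An optimal staircase accounts for $2T\st_B(r,r')$ distinct pool indices. Call such an index \emph{isolated} if it lies in $U$ and no other index of $U$ shares its window in $r$ or in $r'$. At most $2T/B$ other indices share one of these two windows. So each is isolated with probability at least $(m/T)(1-2m/B)\ge m/(2T)$. Isolated indices occupy distinct rows and columns of a staircase, and therefore form a common subsequence of the two underlying runs. Hence $\E_U\lcs(\rho|_U,\rho'|_U)\ge m\,\st_B(r,r')$. Conditioning both runs on $M\ge\epsilon T$ increases expectations by a factor of at most $(2/\epsilon)^2$, which proves \eqref{eq:stair}.

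\subsection{Passing to the limit}
Fix a nonprincipal ultrafilter on the values of $T$, and let $\lim$ denote limits along it. Let $\Omega$ and $\cR$ be the ultraproducts of the spaces $\Omega_T$ and $\cR_T$. We use the following standard facts \citep{loeb,kei}; see also \citet{es}. Every finite product $Y$ of copies of $\Omega$ and $\cR$ carries a complete probability measure, the Loeb measure, on a $\sigma$-algebra $\cL(Y)$, such that:
\begin{itemize}
\item[(L1)] If $F_T$ are uniformly bounded functions on the corresponding finite product spaces, then $F=\lim F_T$ is measurable and $\int F=\lim\int F_T$.
\item[(L2)] $\cL(Y\times Y')$ contains $\cL(Y)\otimes\cL(Y')$, and its measure extends the product measure. Fubini's theorem holds for every bounded $\cL(Y\times Y')$-measurable function: almost all sections are measurable, and both iterated integrals exist and equal its integral.
\end{itemize}
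We write $\mu$ for the measure on $\Omega$, and keep the names $G_i,a_i$ for the limit functions on $\Omega^k$.

\begin{definition}
A \emph{kernel} is a family $p=(p_I)$ of measurable functions $\Omega\to[0,1]$, indexed by the dyadic intervals, such that $\int p_I\,d\mu=\alpha|I|$ and $p_I=p_{I'}+p_{I''}$ a.e.\ when $I',I''$ are the halves of $I$. Let $\nu_I$ be the probability measure with density $p_I/(\alpha|I|)$. The \emph{past} of $I$ is
\[
E_I=\bigcup_{J\text{ dyadic},\ \sup J\le\inf I}\{p_J>0\}.
\]
The kernel is \emph{hard} if:
\begin{itemize}
\item[(H1)] $G_0=0$ a.e.\ on $\{p_{[0,1)}>0\}^k$.
\item[(H2)] For all dyadic $I$, all $i\in[k]$ and a.e.\ $\z_{-i}\in(E_I)^d$, we have $\int G_{i-1}(\z)\,d\nu_I(z_i)\ge\frac12\int G_i(\z)\,d\nu_I(z_i)$.
\end{itemize}
Two kernels $p,p'$ are \emph{transversal} if
\[
\st_B(p,p'):=\max_{\Gamma\text{ staircase}}\sum_{(a,b)\in\Gamma}\int p_{[a]_B}\,p'_{[b]_B}\,d\mu\longrightarrow0\qquad\text{as }B\to\infty.
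\]
A sequence of kernels \emph{converges} to $p$ if its $I$th functions converge to $p_I$ in $L^1(\mu)$ for every $I$.
\end{definition}

Primes and superscripts on $\nu_I$ and $E_I$ indicate the kernel. Note that $E_I\subset E_J$ when $J\subset I$. Let $p_{<I}$ be the sum of $p_J$ over the dyadic intervals of length $|I|$ to the left of $I$. Then $E_I=\{p_{<I}>0\}$ up to a null set. For every $s>0$,
\[
\mu(E_I\setminus E'_I)\le\mu\{0<p_{<I}\le s\}+\|p_{<I}-p'_{<I}\|_1/s.
\]
Therefore
\begin{equation}
\label{eq:cont}
\mu(E_I\setminus E'_I)\to0\qquad\text{as }p'\to p.
\end{equation}

\begin{lemma}
\label{lem:limit}
There exist a hard kernel $p$ and a sequence of hard kernels, each transversal to $p$, that converges to $p$.
\end{lemma}
\begin{proof}
Let $g_I(r,z)=\lim1\{z\in r_I\}$, and define $g_{<I}$ by summation as above. Let $p^r_I(z)$ be the conditional expectation of $g_I$ given $\cL(\cR)\otimes\cL(\Omega)$. Since $\int g_I(r,z)\,d\mu(z)=\alpha|I|$ for every $r$, the family $p^r$ is a kernel for a.e.\ $r$.

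We use the following \emph{replacement rule}. Suppose an integrand is $g_I(r,z)$ times a bounded factor which, once all variables other than $r,z$ are fixed, is a function of $r$ times a function of $z$. Then replacing $g_I(r,z)$ by $p^r_I(z)$ does not change the integral. This follows from (L2) and the definition of conditional expectation.

\emph{Property (H1).} Every list is realizable, so $\int G_0(\z)\prod_jg_{[0,1)}(r,z_j)=0$. Replacing the $k$ factors one at a time gives (H1) for a.e.\ $r$.

\emph{Property (H2).} Dividing Lemma~\ref{lem:balance} by $2T$ and taking limits gives, for all $r$ and $\z_{-i}$,
\[
\prod_{j\ne i}g_{<I}(r,z_j)\int a_i(\z)\,g_I(r,z_i)\,d\mu(z_i)\le0.
\]
Integrate this over a measurable rectangle in $\cR\times\Omega^d$ and replace the $k$ factors one at a time. We find that
\[
\Psi(r,\z_{-i})=\prod_{j\ne i}p^r_{<I}(z_j)\int a_i(\z)\,p^r_I(z_i)\,d\mu(z_i)
\]
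has a nonpositive integral over every rectangle. Also, $\Psi$ is $\cL(\cR)\otimes\cL(\Omega^d)$-measurable. For the inner integral this is clear when $p^r_I(z)$ is the indicator of a rectangle, and the general case follows by the monotone class theorem. Hence $\Psi\le0$ a.e. Since $a_i=G_i-2G_{i-1}$ and there are countably many pairs $(i,I)$, (H2) holds for a.e.\ $r$.

\emph{Transversality.} Two uses of the replacement rule show that $\int p^r_Ip^{r'}_J\,d\mu$ is the conditional expectation of $\int g_I(r,z)g_J(r',z)\,d\mu(z)$ given $\cL(\cR)\otimes\cL(\cR)$. Jensen's inequality and (L1) give
\[
\E\,\st_B(p^r,p^{r'})\le\lim\E\,\st_B(r,r').
\]
By \eqref{eq:stair}, this tends to $0$ as $B\to\infty$. The quantity $\st_B(p^r,p^{r'})$ is nonincreasing in $B$, because the parents of the cells of a staircase form a staircase. So $p^r$ and $p^{r'}$ are transversal for a.e.\ $(r,r')$.

\emph{Convergence.} The functions $p^r_I(z)$ are measurable with respect to the $\sigma$-algebra generated by countably many rectangles. Hence $r\mapsto p^r$ is a Borel map into a separable subspace of the metrizable space $\prod_IL^1(\mu)$. In a separable metric space, the union of all open null sets is null. So for a.e.\ $r$, every neighborhood of $p^r$ has positive probability. Choose such an $r$ for which $p^r$ is hard and is transversal to $p^{r'}$ for a.e.\ $r'$. Every neighborhood of $p=p^r$ then contains a hard kernel transversal to $p$.
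\end{proof}

\subsection{Comparing two transversal kernels}
The next lemma is where the absence of long common subsequences is used.

\begin{lemma}
\label{lem:cross}
Let $p,p'$ be transversal kernels, $I$ a dyadic interval, $0<\eta<1/6$ and $\delta>0$. Suppose that $\nu_I$ and $\nu'_I$ are within total variation distance $\eta$, and that a measurable set $R$ satisfies $\nu_I(R^c),\nu'_I(R^c)\le\delta$. Then there are dyadic intervals $J,J'\subset I$ with
\[
\nu'_{J'}(E_J)\ge\eta,\qquad\nu_J(E'_{J'})\ge1-6\eta,\qquad\nu_J(R^c),\ \nu'_{J'}(R^c)\le\delta/\eta.
\]
\end{lemma}
\begin{proof}
Split $I$ into $B$ consecutive dyadic intervals $I_1,\ldots,I_B$ of equal length. Put $q_a=p_{I_a}/(\alpha|I|)$ and $q=\sum_aq_a$, and define $q'_b,q'$ in the same way. Thus $q,q'$ are the densities of $\nu_I,\nu'_I$. Give the cell $(a,b)\in[B]^2$ the mass
\[
c(a,b)=\int\frac{q_a\,q'_b}{\max\{q,q'\}}\,d\mu,\qquad\text{with }0/0=0.
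\]
The total mass is $\int\min\{q,q'\}\,d\mu\ge1-\eta$. Each row and each column has mass at most $1/B$. Since $\sum_{a'<a}q_{a'}$ is at most $q$ and vanishes outside $E_{I_a}$, and similarly for $q'$,
\begin{equation}
\label{eq:partial}
\sum_{a'<a}c(a',b)\le\frac1B\nu'_{I_b}(E_{I_a}),\qquad\sum_{b'<b}c(a,b')\le\frac1B\nu_{I_a}(E'_{I_b}).
\end{equation}
Splitting the integral according to whether $\max\{q,q'\}\le\eta/2$ shows that every staircase has mass at most
\[
\frac\eta2+\frac{2}{\eta\,\alpha^2|I|^2}\,\st_{B/|I|}(p,p').
\]
By transversality, we can fix $B$ so that this is at most $\eta$.

Call $a$ \emph{good} if $\nu_{I_a}(R^c)\le\delta/\eta$, and call $b$ good if $\nu'_{I_b}(R^c)\le\delta/\eta$. By Markov's inequality, at most $\eta B$ indices of each kind are not good. For $a\in[B+1]$, let $\beta(a)$ be the largest good $b$ with $\sum_{a'<a}c(a',b)\ge\eta/B$, or $0$ if there is none. The function $\beta$ is nondecreasing. We claim that some good $a$ satisfies
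\begin{equation}
\label{eq:claim}
\sum_{b<\beta(a)}c(a,b)\ge(1-6\eta)/B.
\end{equation}
Suppose not. Every cell belongs to one of the following four groups.
\begin{enumerate}
\item Cells where $a$ or $b$ is not good. Their mass is at most $2\eta$.
\item Cells with $a$ good and $b<\beta(a)$. Their mass is at most $1-6\eta$.
\item Cells with $\beta(a)\le b\le\beta(a+1)$. They form a staircase, so their mass is at most $\eta$.
\item Cells with $b$ good and $b>\beta(a+1)$. Such a cell has $\sum_{a'\le a}c(a',b)<\eta/B$. Taking the largest such $a$ for each $b$ shows that their mass is at most $\eta$.
\end{enumerate}
The total mass is then at most $1-2\eta$, a contradiction.

Take a good $a$ satisfying \eqref{eq:claim}. Then $\beta(a)\ge1$, and by \eqref{eq:partial} the intervals $J=I_a$ and $J'=I_{\beta(a)}$ have the required properties.
\end{proof}

\subsection{Realizing a missing pattern}
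Let $p$ be the kernel of Lemma~\ref{lem:limit}. Set $\eta_k=1/100$ and $\eta_{j-1}=\eta_j^4$ for $j=k,\ldots,1$. We construct dyadic intervals $I_0\supset I_1\supset\cdots\supset I_k$, sets $R_0\supset R_1\supset\cdots\supset R_k$, and probability measures $\mu_1,\ldots,\mu_k$ with bounded densities, maintaining
\begin{equation}
\label{eq:inv}
\nu_{I_j}(R_j^c)\le7\eta_j.
\end{equation}
Start with $I_0=[0,1)$ and $R_0=\{p_{[0,1)}>0\}$.

At step $i$, use Lemma~\ref{lem:limit} and \eqref{eq:cont} to choose a hard kernel $p^i$, transversal to $p$, such that $\nu^i_{I_{i-1}}$ is within total variation distance $\eta_{i-1}$ of $\nu_{I_{i-1}}$ and
\begin{equation}
\label{eq:keep}
\mu_j\big(E_{I_{i-1}}\setminus E^i_{I_{i-1}}\big)\le\frac{\eta_j}{4k}\qquad\text{for all }j<i.
\end{equation}
Apply Lemma~\ref{lem:cross} to $p,p^i$ with $I=I_{i-1}$, $R=R_{i-1}$, $\eta=\eta_i$ and $\delta=8\eta_{i-1}$. Call the resulting intervals $I_i$ and $J_i$, in that order, and put
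\[
\mu_i=\nu^i_{J_i},\qquad C_i=E^i_{J_i},\qquad R_i=R_{i-1}\cap C_i.
\]
The lemma gives
\begin{equation}
\label{eq:step}
\mu_i(E_{I_i})\ge\eta_i,\qquad\mu_i(R_{i-1}^c)\le8\eta_i^3.
\end{equation}
It also gives $\nu_{I_i}(R_i^c)\le8\eta_i^3+6\eta_i\le7\eta_i$, which is \eqref{eq:inv}.

After $k$ steps, define $A_j=R_{j-1}\cap\bigcap_{i>j}C_i$. For $i>j$ we have $E_{I_j}\subset E_{I_{i-1}}$ and $E^i_{I_{i-1}}\subset C_i$. So \eqref{eq:keep} gives $\mu_j(E_{I_j}\setminus C_i)\le\eta_j/(4k)$. Together with \eqref{eq:step}, this yields
\[
\mu_j(A_j)\ge\eta_j-\eta_j/4-8\eta_j^3\ge\eta_j/2.
\]

We now change one coordinate at a time. For $0\le i\le k$, let
\[
b_i=\int G_i(\z)\ \prod_{j\le i}d\mu_j(z_j\mid A_j)\ \prod_{j>i}1\{z_j\in R_{j-1}\}\,d\mu_j(z_j).
\]
Here the product denotes the measure on $\cL(\Omega^k)$ whose density is the product of the individual bounded densities. We have $b_k=1$. Since each $R_{j-1}$ is contained in $R_0$, property (H1) of $p$ gives $b_0=0$.

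Fix $i\in[k]$. The integrals $b_i$ and $b_{i-1}$ use the same measure for $\z_{-i}$, of total mass at most one. This measure is supported on $(C_i)^d$, because $A_j\subset C_i$ for $j<i$ and $R_{j-1}\subset C_i$ for $j>i$. So (H2) for $p^i$ and $J_i$ applies to almost every such $\z_{-i}$, and gives
\begin{align*}
\int_{R_{i-1}}G_{i-1}\,d\mu_i&\ge\int G_{i-1}\,d\mu_i-8\eta_i^3\\
&\ge\frac12\int G_i\,d\mu_i-8\eta_i^3\ \ge\ \frac{\eta_i}4\int G_i\,d\mu_i(\cdot\mid A_i)-8\eta_i^3.
\end{align*}
Integrating over $\z_{-i}$, we obtain $b_{i-1}\ge\eta_ib_i/4-8\eta_i^3$. If $b_i\ge\eta_i$, then
\[
b_{i-1}\ge\eta_i^2(1/4-8\eta_i)\ge\eta_i^4=\eta_{i-1}.
\]
By downward induction, $b_0\ge\eta_0>0$. This contradicts $b_0=0$ and proves Theorem~\ref{thm:mistakes}. \qed

\section{Proof of Theorem~\ref{thm:spread}}
\label{app:spread}
Let $N=(T+1)^{d+1}$, $D=\log(2N)$ and $s_i=2^i\lceil2D\rceil$. If $s_0>T$, the upper bound is trivial. Otherwise, let $L$ be the least index with $s_L>T$, so that $s_L\le2T$ and $L=O(\log T)$.

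Fix a rule that selects a consistent hypothesis for each realizable sample. For $h\in\cH$, the \emph{lazy learner} $f_i$ runs on the features labeled by $h$. It starts with the hypothesis $h_\emptyset$ selected for the empty sample, and refits on all past examples each time it has made $s_i$ further mistakes. Let $J_i$ be its number of refits. It makes at most $(J_i+1)s_i$ mistakes, and $f_L=h_\emptyset$.

\begin{lemma}
\label{lem:refits}
For a $\lambda$-spread process, with probability at least $1-1/T$ we have $J_i+1\le9\sqrt{\lambda T/s_i}$ for all $h\in\cH$ and all $0\le i\le L$.
\end{lemma}
\begin{proof}
Condition on $(v,P)$. Fix $i<L$ and put $s=s_i$, $J=\lceil e^2\sqrt{\lambda T/s}\,\rceil$ and $m=Js$. Suppose that $J_i\ge J$ for some $h$. The pool indices of the first $m$ mistakes form a subsequence $u$ of the run, made of $J$ blocks of length $s$. The $j$th hypothesis disagrees with $h$ on all of block $j$ and agrees with $h$ on all earlier blocks.

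The blocks are therefore determined by the set of entries of $u$ and the traces on the pool of $h$ and the $J$ hypotheses: identify block $J$, remove it, and continue. By Sauer's lemma there are at most $(T+1)^{d(J+1)}\le e^{2DJ}\le e^m$ choices of traces. So $u$ belongs to a set of at most $\binom Tm e^m(s!)^J$ runs that depends only on $v$. The probability that one of them occurs is at most
\[
\Big(\frac{eT}m\Big)^me^ms^m\Big(\frac{e\lambda}m\Big)^m=\Big(\frac{e^3\lambda T}{J^2s}\Big)^m\le e^{-m}\le T^{-2}.
\]
A union bound over $i<L$, together with $J_L=0$, gives $J_i\le e^2\sqrt{\lambda T/s_i}$ for all $i\le L$. Finally, $1\le\sqrt{2\lambda T/s_i}$ and $e^2+\sqrt2<9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread} (Upper Bound)]
A refit is specified by its time and the index of a realizable labeling of the features seen so far. There are at most $N$ possibilities. Hence a lazy learner with $J$ refits coincides with a function of the feature prefix described by a word of length $J$ over $[N]$; invalid symbols are ignored. Give each word of length $J\le T$ the weight $\frac12(2N)^{-J}$. These weights sum to at most one.

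For each $0\le i<L$, we keep one expert for each pair of words. Its initial weight is the product of their weights, and its prediction $\Delta_t\in\{-1,0,1\}$ is the difference of their predictions. Let $u_{i,t}$ be the weighted mean of these predictions. Put $u_t=h_\emptyset(x_t)+\sum_{i<L}u_{i,t}$, and predict the projection $\hat y_t$ of $u_t$ on $[0,1]$.

We handle the projection as in \citet{co}. Let $c_t=\ell(1,y_t)-\ell(0,y_t)$. Set $\tilde c_t=c_t$ if $c_t(u_t-\hat y_t)\ge0$, and $\tilde c_t=0$ otherwise. In the second case, $\hat y_t$ minimizes $b\mapsto c_tb$ over $[0,1]$. So in both cases, by convexity,
\begin{equation}
\label{eq:linear}
\ell(\hat y_t,y_t)-\ell(h(x_t),y_t)\le c_t(\hat y_t-h(x_t))\le\tilde c_t(u_t-h(x_t)).
\end{equation}

At level $i$, multiply the weight of each expert by $1-\theta_i\tilde c_t\Delta_t$, where $\theta_i=\frac12\sqrt{D/s_i}\le\frac12$. The total weight is multiplied by $1-\theta_i\tilde c_tu_{i,t}$. Using $-b-b^2\le\log(1-b)\le-b$ for $|b|\le1/2$, any expert with initial weight $W$ satisfies
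\[
\sum_t\tilde c_t(u_{i,t}-\Delta_t)\le\theta_i^{-1}\log(1/W)+\theta_i\sum_t\Delta_t^2.
\]
Take the expert $f_i-f_{i+1}$ and write $Q=J_i+J_{i+1}+2$. Then $\log(1/W)\le DQ$. Also $\sum_t\Delta_t^2\le2s_iQ$, since the two learners differ only when one of them errs. So the right side is at most $3Q\sqrt{Ds_i}$, which is at most $54\sqrt{\lambda DT}$ on the event of Lemma~\ref{lem:refits}.

Sum over $i<L$, and use $f_L=h_\emptyset$ and \eqref{eq:linear}. On that event, for all $h$ and all labels, the regret is at most
\[
54L\sqrt{\lambda DT}+(J_0+1)s_0=O\big(\sqrt{\lambda dT}\log^{3/2}T\big).
\]
The complementary event contributes at most $1$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread} (Lower Bound)]
As in \citet{wgs}, take $d$ independent thresholds, one on each copy of $[0,1]$ in $[0,1]\times[d]$. This class has VC-dimension $d$. Let $q=\lfloor T/(\lambda d)\rfloor$. Form $\lambda$ blocks, each with $q$ items of each of $d$ colors. Present the blocks one after another, each in an independent uniform order. By the calculation in Example~\ref{ex:merge}, this order is $\lambda$-spread.

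Number the items of each color block by block. Assign them features and labels along an independent uniform path in a shattered tree of that color's threshold class, as in the proof of Theorem~\ref{thm:dichotomy}. From each block and color, Nature keeps a longest increasing subsequence. By the Erd\H os--Szekeres theorem, the lengths of the longest increasing and longest decreasing subsequences have product at least $q$, and hence sum at least $2\sqrt q$. By symmetry, each has mean at least $\sqrt q$.

Every presented label is a fair coin given the past and the current feature, and some hypothesis has zero loss. So the regret is at least $\lambda d\sqrt q/2\ge\sqrt{\lambda dT/8}$.
\end{proof}

\section{Proof of the claim in Example~\ref{ex:sweep}}
\label{app:examples}
Suppose the population is divided into $Q$ cells of equal size, and every common subsequence of $\pi,\pi'$ meets at most $\kappa Q$ cells, where $\kappa$ may depend on $\pi,\pi'$. The number of sampled items in a cell has mean $T/Q$ and variance at most $T/Q$. Bounding each count by its mean plus its absolute deviation gives
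\[
\E\,\lcs(\pi|_S,\pi'|_S)\le T\,\E\kappa+\sqrt{QT}.
\]
It suffices to show that $\E\kappa\to0$ as $Q\to\infty$, uniformly in the population size.

For digit flips, let the cells be given by the first $b$ digits. Suppose the two masks differ in $j$ of these digits. Two strings whose first difference is at such a digit appear in opposite orders. So a common subsequence meets at most $2^{b-j}$ cells, and $\E\kappa\le\E\,2^{-j}=(3/4)^b$.

For sweeps, rescale the grid to the unit square and use $B\times B$ square cells, with $B$ a power of two. Let $\omega\in(0,\pi)$ be the angle between the two directions. Each step of a common subsequence has a nonnegative inner product with both directions. Its length is therefore at most $1/\sin(\omega/2)$ times its projection on their bisector. So the subsequence lies on a path of length at most $\sqrt2/\sin(\omega/2)$, which meets $O(B/\omega)$ cells. Thus $\kappa\le\min\{1,O(1/(B\omega))\}$, and $\E\kappa\to0$ by dominated convergence. \qed

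\end{document}
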